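# The Error of $L_1$-norm Support Vector Machine Coefficients When the Hinge Risk Has No Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coefficients of the $L_1$-norm support vector machine (SVM) are known to converge at the near-oracle rate $\sqrt{q\log p/n}$, where $n$ is the sample size and $q$ of the $p$ features are relevant. This rate requires a curvature condition on the hinge risk, usually stated through its Hessian. For discrete features, such as word indicators or genotypes, the Hessian does not exist at the minimizer. In this paper, we determine the error when no density or curvature is assumed. Since no estimator is then uniformly consistent, we average over a linear perturbation of the signal. We prove that the average $L_2$ error is $O(q/\sqrt n)$ for the oracle SVM and $O(q^{3/2}\sqrt{\log p/n})$ for the $L_1$-norm SVM. In logistic and probit models, no estimator asymptotically improves on the first rate, for every well-conditioned feature distribution with finite support. An example with features in $\{-1,0,1\}$ attains both rates in finite samples, up to a factor $\sqrt{\log n}$. Thus the $L_1$-norm SVM can lose a power of $q$ against the oracle. Local linear approximation of a non-convex penalty does not remove this loss.

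**Keywords:** discrete features, error bound, $L_1$-norm SVM, oracle property, smoothed analysis, ultra-high dimension

## 1. Introduction

The $L_1$-norm SVM (Bradley and Mangasarian, 1998; Zhu et al., 2004) builds a linear classifier and selects features by solving one linear program. Its coefficients are often read as measures of feature importance, so their accuracy matters. Peng et al. (2016) obtained an $L_2$ error bound of order $\sqrt{q\log p/n}$, which is within a logarithmic factor of the rate available when the relevant features are known. Their motivating applications are genomics and spam filtering. Their conditions require the features to have densities and the Hessian of the hinge risk to have a positive restricted eigenvalue. However, genotypes and word indicators take finitely many values. For such features the hinge risk is piecewise linear, and its minimizer jumps as the distribution changes.

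Later theory has retained a curvature assumption. Dedieu (2019) reduced $\log p$ to $\log(p/q)$ under Hessian and growth conditions, and Alquier et al. (2019) treated Lipschitz losses under a Bernstein condition. For a fixed distribution with finite support, Shapiro and Homem-de-Mello (2000) showed that an empirical minimizer is an exact population minimizer with probability approaching one exponentially fast. Their exponent depends on the distribution and can be arbitrarily small. These results leave open whether the $L_1$-norm SVM remains near-oracle, at least for a typical signal, when curvature is not assumed.

In this paper, we show that it does not, and we identify the correct powers of $q$. Following the idea of smoothed analysis (Spielman and Teng, 2004), we add a random linear function to the signal and average the error. With a perturbation of radius of order one, the rates compare as follows.

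| | With Hessian conditions | Without them |
|---|---|---|
| Oracle SVM | $\sqrt{q/n}$ | $q/\sqrt n$ |
| $L_1$-norm SVM | $\sqrt{q\log p/n}$ | $q^{3/2}\sqrt{\log p/n}$ |

We prove both upper bounds in the last column. The first is sharp up to a constant as $n\to\infty$, and both are sharp up to $\sqrt{\log n}$ in finite samples.

It is classical that a generic linear perturbation regularizes a convex problem; see Drusvyatskiy and Lewis (2011), and Areces et al. (2026) for a recent use in stochastic optimization. The closest quantitative work we know is that of Carlier et al. (2024). They bound the average oscillation of a subdifferential, with a constant exponential in the dimension, and we borrow their device of integrating a Laplacian by parts. Here the perturbation acts nonlinearly through the label probabilities, the estimator is unchanged, and the dependence on the dimension is the object of study.

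Section 2 describes the setting. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 treats non-convex penalties, and Section 6 concludes. The proofs are in the appendices.

## 2. $L_1$-norm support vector machine with general features

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $Y\in\{1,-1\}$, $X=(1,X_1,\dots,X_p)^T$ and $p\ge n\ge2$. The relevant features are indexed by a set $T$ of size $q\ge1$. Write $T_+=T\cup\{0\}$, $d=q+1$ and $U=X_{T_+}\in\mathbb R^d$. The subscript in $\beta_-$ removes the intercept from a vector. The $L_1$-norm SVM is any solution $\widehat\beta(\lambda)$ of

$$\min_\beta\ n^{-1}\sum_{i=1}^n(1-Y_iX_i^T\beta)_++\lambda\|\beta_-\|_1. \tag{1}$$

An oracle estimator $\tilde\beta$ is any minimizer of the unpenalized loss among vectors supported on $T_+$. All selections of minimizers are taken to be measurable.

We fix the law of $X$, a link $F$ and a function $\eta$, and consider

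$$P_\theta(Y=1\mid X)=F\{\eta(U)+\theta^TU\},\qquad \theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2<\tau\}. \tag{2}$$

With the logistic link, $\eta$ can be any square-integrable log-odds function, so the unperturbed distribution need not be parametric. With $\eta=0$, (2) includes the usual logistic and probit models.

For $b\in\mathbb R^d$, let $L_\theta(b)=E_\theta(1-Yb^TU)_+$, and let $L_n(b)$ be its sample version. Let $b^*=b^*(\theta)$ minimize $L_\theta$, and extend it by zeros to $\beta^*\in\mathbb R^{p+1}$. The symbols $\mathbb E$ and $\mathbb P$ refer to drawing $\theta$ uniformly from $\Theta$ and then sampling from $P_\theta$. We assess an estimator $\check\beta$ by

$$\mathcal R(\check\beta)=\mathbb E\min\{\|\check\beta-\beta^*\|_2,1\}.$$

Some averaging is necessary. Take $U=(1,X_1)^T$ with $X_1=\pm1$, $\eta=0$ and the logistic link. Then $U^Tb^*=\operatorname{sign}(\theta^TU)$, so $b^*$ jumps across the lines $\theta_0=\pm\theta_1$ and cannot be estimated uniformly in $\theta$.

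## 3. An error bound without density or Hessian conditions

In this section, we state the conditions, choose $\lambda$, and derive the upper bounds.

### 3.1 Regularity conditions

We assume the following for a constant $M\ge1$.

**(C1)** $F:\mathbb R\to[0,1]$ is twice continuously differentiable, with $F'>0$ and $|F''|\le M$. Also $E\eta(U)^2\le M$ and $0<\tau\le M$.

**(C2)** $EX_j^4\le M$ for $j\in T$. The largest eigenvalue $\widehat\Lambda$ of $n^{-1}\sum_iU_iU_i^T$ satisfies $E\widehat\Lambda\le M$.

**(C3)** $E|v^TU|\ge\|v\|_2/M$ for all $v\in\mathbb R^d$.

**(C4)** For $j\notin T_+$, $|X_j|\le M$ and $E(X_j\mid U)=a_{j0}+a_j^TX_T$ with $\|a_j\|_1\le1/2$.

Throughout, $c$ and $C$ denote positive constants that depend only on $M$ and $F$.

**Remark 1.** The features may be discrete, continuous or mixed. Condition (C2) implies $EUU^T\preceq MI$. By the matrix Chernoff inequality, it holds when the features and $\|EUU^T\|$ are bounded and $n\ge d\log d$. Condition (C3) excludes near collinearity, and holds for independent random signs by Khintchine's inequality. By Jensen's inequality, (C4) makes $\beta^*$ a minimizer of the hinge risk over all of $\mathbb R^{p+1}$. Its bound on $a_j$ is an irrepresentable condition, which Peng et al. (2016) do not impose.

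### 3.2 The choice of the tuning parameter

We take

$$\lambda\ge4M\sqrt{\log p/n}. \tag{3}$$

The right side has the order of the usual universal choice. At this level the irrelevant features are removed, whether or not the relevant ones are penalized.

**Lemma 1** *Assume (C4) and (3), and fix $\lambda'\in\{0,\lambda\}$. In (1), change the penalty level on $T$ to $\lambda'$. For every $\theta$, with probability at least $1-2/p$, the solutions are exactly the minimizers of $L_n(b)+\lambda'\|b_-\|_1$, extended by zeros.*

### 3.3 Average curvature and the error bound

Lemma 8 in Appendix A shows that all minimizers of $L_\theta$, $\theta\in\Theta$, have norm at most a constant $R\ge1$. Let $\mathcal B=\{b:\|b\|_2\le R+1\}$ and $\mathcal E_\theta(b)=L_\theta(b)-L_\theta(b^*)$. For $g\sim N(0,I_d)$, define

$$W_\theta(s)=E_g\max_{b\in\mathcal B}\{s\,g^Tb-\mathcal E_\theta(b)\}.$$

If $L_\theta$ has a positive definite Hessian $H$ at $b^*$, then $W_\theta(s)\sim s^2\operatorname{tr}(H^{-1})/2$ as $s\to0$. Hence $W_\theta$ serves as a substitute for the inverse Hessian.

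**Lemma 2** *Assume (C1)–(C3). For every $s>0$, $\mathbb EW_\theta(s)\le Cds^2/\tau$. Moreover, for $\theta\in\Theta$ and $b\in\mathcal B$,*

$$s\|b-b^*\|_2\le3W_\theta(s)+2\mathcal E_\theta(b). \tag{4}$$

By Lemma 2, the set of minimizers has mean diameter at most $Cds/\tau$ for every $s>0$. Thus $b^*$ is unique for almost every $\theta$. The same function $W_\theta$ also controls the empirical process.

**Lemma 3** *Assume (C1)–(C3), and let*

$$D=\max_{b\in\mathcal B}\{(L_\theta-L_n)(b)-(L_\theta-L_n)(b^*)-\mathcal E_\theta(b)/2\}.$$

*Then $\mathbb ED\le Cd/(n\tau)$.*

**Theorem 4** *Under (C1)–(C4) and (3),*

$$\mathcal R(\tilde\beta)\le\frac{Cq}{\tau\sqrt n},\qquad\mathcal R\{\widehat\beta(\lambda)\}\le\frac{Cq^{3/2}\lambda}{\tau}.$$

For fixed $q$ and $\tau$, Theorem 4 recovers the rate $\sqrt{\log p/n}$ with no density or curvature condition. For growing $q$, the two bounds exceed the familiar ones by factors $\sqrt q$ and $q$.

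## 4. Sharpness of the error bound

In this section, we show that neither additional power of $q$ can be reduced.

### 4.1 Discrete features

The first lower bound holds for every finitely supported design that satisfies our conditions.

**Theorem 5** *Assume (C1)–(C3), $\eta=0$ and $F(-t)=1-F(t)$. Let the law of $U$ be fixed and have finite support. Then*

$$\liminf_{n\to\infty}\ \sqrt n\,\inf_{\check\beta}\mathcal R(\check\beta)\ge cq.$$

*The infimum is over all estimators, including those that know $T$, $F$ and the law of $X$.*

For example, in a logistic model with independent random signs as features and $\tau=1$, the optimal average error is asymptotically of exact order $q/\sqrt n$, and the oracle SVM attains it.

The reason is geometric. The derivative of $\theta\mapsto b^*(\theta)$ must have average nuclear norm at least $cq$. A smooth map can divide this amount among $q$ singular values and so have Frobenius norm of order $\sqrt q$. For discrete features the map is piecewise constant. Its derivative then has rank one, and the two norms coincide.

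**Remark 2.** Theorem 5 concerns the mean error. For a fixed design and large $n$, this mean comes from the small set of $\theta$ near a jump, which agrees with Shapiro and Homem-de-Mello (2000). The next theorem holds in finite samples and includes regimes in which large errors have probability bounded away from zero.

### 4.2 The price of the $L_1$ penalty

**Theorem 6** *There are a link $F$ and absolute constants $M,q_0,c>0$ with the following property. Whenever $q_0\le q\le n/q_0$ and $p\ge n$, there are features with values in $\{-1,0,1\}$ and a radius $\tau\in[1,2]$ that satisfy (C1)–(C4) with $\eta=0$, and for which the following hold.*

*(i) Every estimator satisfies $\mathcal R(\check\beta)\ge c\min\{1,q/\sqrt n\}/\sqrt{\log q}$.*

*(ii) For every $\lambda$ satisfying (3), with $\mathbb P$-probability at least $c\min\{1,q^{3/2}\lambda\}$, the solution of (1) is unique and*

$$\widehat\beta_-(\lambda)=0,\qquad\|\beta_-^*\|_2\ge\frac1{2\sqrt{\log n}}.$$

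*In particular, $\mathcal R\{\widehat\beta(\lambda)\}\ge c\min\{1,q^{3/2}\lambda\}/(2\sqrt{\log n})$.*

Consider $q=n^{\alpha}$ with $1/3\le\alpha<1/2$, a range allowed by the sparsity condition of Peng et al. (2016). In this example the oracle error is $O_p(n^{\alpha-1/2})$. The $L_1$-norm SVM, with probability bounded away from zero, selects no feature and has error at least $1/(2\sqrt{\log n})$.

The construction is in Appendix B. It uses the fact that an SVM can degenerate to a constant classifier (Rifkin et al., 1999). We place the boundary of the degenerate region within $O(1/q)$ of the surface of $\Theta$, where the volume of the ball concentrates. The penalty moves this boundary by order $\lambda\sqrt q$, and so affects a fraction of order $q^{3/2}\lambda$ of the signals.

## 5. Application to non-convex penalized SVM

Let $p_\lambda$ be the SCAD or MCP penalty, so that $p_\lambda'(0)=\lambda$ and $p_\lambda'(t)=0$ for $t\ge a\lambda$. The local linear approximation algorithm (Zou and Li, 2008; Zhang et al., 2016) starts from $\beta^{(0)}=\widehat\beta(\lambda)$. It obtains $\beta^{(t)}$ by replacing the penalty in (1) with $\sum_{j\ge1}p_\lambda'(|\beta_j^{(t-1)}|)|\beta_j|$.

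**Theorem 7** *(i) Under (C1)–(C4) and (3), if $2a\lambda\le m_0\le1$, then*

$$\mathbb P\Big(\min_{j\in T}|\beta_j^*|\ge m_0\ \text{ and }\ \beta^{(1)}\text{ is not an oracle estimator}\Big)\le\frac{Cq^{3/2}\lambda}{\tau m_0}.$$

*(ii) In the example of Theorem 6, the lower bound on $\mathcal R\{\widehat\beta(\lambda)\}$ holds for every iterate $\beta^{(t)}$.*

Part (i) gives an oracle property that covers discrete features. Part (ii) shows that, in general, further iterations cannot repair the initial value.

## 6. Conclusion and discussion

Without density or curvature conditions, SVM coefficients are still estimable at a root-$n$ rate on average. The dependence on sparsity changes from $q^{1/2}$ to $q$ for the oracle and to $q^{3/2}$ for the $L_1$-norm SVM. Hence the near-oracle property depends on the curvature assumption, even after the signal is randomly perturbed.

Some questions remain. Our finite-sample upper and lower bounds differ by a factor of order at most $\sqrt{\log n}$. Theorem 6 uses a probit link with label noise, and we do not know whether the exponent $3/2$ is attained with the logistic link. We also do not know whether the bound on $a_j$ in (C4) can be removed.

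## Appendix A: Technical Proofs

We use the Sudakov–Fernique inequality with means (Vitale, 2000). If two continuous Gaussian processes on a compact set have the same mean function, and every increment of the first has variance at most that of the second, then the expected maximum of the first is at most that of the second.

Write $\zeta_\theta=\eta(U)+\theta^TU$. For a given estimator, write $\mathcal R_\theta=E_\theta\min\{\|\check\beta-\beta^*\|_2,1\}$.

**Lemma 8** *Under (C1)–(C3), $F'\le M$, and there are constants $\kappa>0$ and $R\ge1$, depending only on $M$ and $F$, such that the following hold for $\theta,\theta'\in\Theta$.*

*(a) $E\{F'(\zeta_\theta)UU^T\}\succeq\kappa I$, and every minimizer of $L_\theta$ has norm at most $R$.*

*(b) If $\|\theta-\theta'\|_2\le1/(2M\sqrt n)$, then $\mathcal R_\theta+\mathcal R_{\theta'}\ge\frac12\min\{\|b^*(\theta)-b^*(\theta')\|_2,1\}$.*

**Proof.** Since $0\le F(t+h)\le F(t)+hF'(t)+Mh^2/2$ for all $h$, we have $F'^2\le2MF$. Similarly $F'^2\le2M(1-F)$. Hence $F'\le M$.

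(a) We have $E\zeta_\theta^2\le4M^3$. Let $t=4M^3$. For a unit vector $v$, the Cauchy–Schwarz and Markov inequalities give $E|v^TU|I(|\zeta_\theta|>t)\le1/(2M)$. By (C3),

$$E|v^TU|I(|\zeta_\theta|\le t)\ge1/(2M).$$

The first claim follows with $\kappa=\min_{[-t,t]}F'/(4M^2)$. Also $L_\theta(b)\ge\min\{F(-t),1-F(t)\}\|b\|_2/(2M)$, while $L_\theta(0)=1$. So minimizers exist and are bounded.

(b) Both $\sqrt F$ and $\sqrt{1-F}$ are $\sqrt{M/2}$-Lipschitz. Thus $\int(\sqrt{dP_\theta}-\sqrt{dP_{\theta'}})^2\le M^2\|\theta-\theta'\|_2^2$. The total variation distance between the laws of the two samples is therefore at most $M\sqrt n\|\theta-\theta'\|_2\le1/2$. Integrate the triangle inequality for $\min\{\|\cdot\|_2,1\}$ against the minimum of these two laws. ∎

**Proof of Lemma 1.** We use a dual witness, as in Wainwright (2009). For $\alpha\in[0,1]^n$, put $s_j=n^{-1}\sum_i\alpha_iY_iX_{ij}$. Linear programming duality for the problem restricted to $T_+$ provides an $\alpha$, depending only on $(U_i,Y_i)_{i\le n}$, such that $s_0=0$, $|s_j|\le\lambda'$ for $j\in T$, and $n^{-1}\sum_i\alpha_i$ is the restricted optimal value.

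Condition on $(U_i,Y_i)_{i\le n}$ and let $j\notin T_+$. By (2) and (C4), the conditional mean of $s_j$ is $a_{j0}s_0+a_j^Ts_T$, which is at most $\lambda/2$ in absolute value. Hoeffding's inequality gives

$$P(|s_j|\ge\lambda)\le2\exp\{-n\lambda^2/(8M^2)\}\le2p^{-2}.$$

So with probability at least $1-2/p$, $|s_j|<\lambda$ for all $j\notin T_+$. Since $x_+\ge\alpha_ix$, the full objective at any $\beta$ is at least

$$n^{-1}\sum_i\alpha_i+\sum_{j\notin T_+}(\lambda-|s_j|)|\beta_j|.$$

Hence every solution is supported on $T_+$, which proves the lemma. ∎

**Proof of Lemma 2.** Let $\psi(t)=(1+t)_+-(1-t)_+$. It vanishes at zero, its slopes lie in $[1,2]$, and

$$L_\theta(b)=E(1+b^TU)_+-E\{F(\zeta_\theta)\psi(b^TU)\}.$$

Put $G_\theta(b)=-\nabla_\theta L_\theta(b)=E\{F'(\zeta_\theta)\psi(b^TU)U\}$. By Lemma 8(a), $(b-b')^T\{G_\theta(b)-G_\theta(b')\}\ge\kappa\|b-b'\|_2^2$. Hence

$$\|G_\theta(b)-G_\theta(b')\|_2\ge\kappa\|b-b'\|_2 \tag{5}$$

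for $\theta\in\Theta$, and by continuity on the closure of $\Theta$.

For all $\theta\in\mathbb R^d$, define $V(\theta)=\min_{b\in\mathcal B}L_\theta(b)$ and $V_t(\theta)=E_gV(\theta+\sqrt t\,g)$. For $b\in\mathcal B$ and $\sigma>0$, Taylor's formula gives

$$|L_{\theta+\sigma g}(b)-L_\theta(b)+\sigma g^TG_\theta(b)|\le M\sigma^2E_U\{(g^TU)^2|b^TU|\}\le C\sigma^2\{E_U(g^TU)^4\}^{1/2}.$$

The mean of the right side over $g$ is at most $C\sigma^2(3E\|U\|_2^4)^{1/2}\le Cd\sigma^2$. By (5) and the Sudakov–Fernique inequality, for $\theta\in\Theta$,

$$W_\theta(\kappa\sigma)\le E_g\max_{b\in\mathcal B}\{\sigma g^TG_\theta(b)-\mathcal E_\theta(b)\}\le V(\theta)-V_{\sigma^2}(\theta)+Cd\sigma^2. \tag{6}$$

Since $\|G_\theta(b)\|_2\le2M^2(R+1)$ on $\mathbb R^d\times\mathcal B$, the functions $V$ and $V_t$ are $C$-Lipschitz. The heat equation $\partial_tV_t=\Delta V_t/2$ and the divergence theorem give

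$$\Big|\frac{\partial}{\partial t}\mathbb EV_t(\theta)\Big|\le C\frac{|\partial\Theta|}{|\Theta|}=\frac{Cd}\tau.$$

Averaging (6) with $\sigma=s/\kappa$, and using $\tau\le M$, proves the first claim.

For (4), let $h=b-b^*$. Subtracting $s\,g^Tb^*$ inside the maximum does not change $W_\theta(s)$. Use the candidate $b$ when $g^Th>0$ and $b^*$ otherwise. This gives $W_\theta(s)\ge s\|h\|_2/\sqrt{2\pi}-\mathcal E_\theta(b)/2$, which implies (4). ∎

**Proof of Lemma 3.** We symmetrize while keeping the negative drift, as in Liang et al. (2015). Let $f_i(b)=(1-Y_ib^TU_i)_+-(1-Y_ib^{*T}U_i)_+$. For independent signs $\epsilon_i$ and standard normal variables $g_i$,

$$E_\theta D\le2E\max_{b\in\mathcal B}\Big\{\frac1n\sum_i\epsilon_if_i(b)-\frac{\mathcal E_\theta(b)}4\Big\}\le\frac12E\max_{b\in\mathcal B}\Big\{\frac{\sqrt{8\pi}}n\sum_ig_if_i(b)-\mathcal E_\theta(b)\Big\}.$$

The second step is Jensen's inequality applied to the $|g_i|$. Given the data, the increments of the last process have variance at most $8\pi\widehat\Lambda\|b-b'\|_2^2/n$. The Sudakov–Fernique inequality yields $E_\theta D\le\frac12EW_\theta\{(8\pi\widehat\Lambda/n)^{1/2}\}$. The variable $\widehat\Lambda$ is independent of $\theta$. Averaging first over $\theta$, Lemma 2 gives $\mathbb ED\le Cd\,E\widehat\Lambda/(n\tau)$. ∎

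**Proof of Theorem 4.** Let $\lambda'\in\{0,\lambda\}$, and let $\widehat b$ be any minimizer of $L_n(b)+\lambda'\|b_-\|_1$. Let $b=b^*+h$ be the point of the segment from $b^*$ to $\widehat b$ with $\|h\|_2=\min\{\|\widehat b-b^*\|_2,1\}$. Then $b\in\mathcal B$. By convexity, its penalized loss is at most that of $b^*$, so $L_n(b)-L_n(b^*)\le\lambda'\sqrt q\|h\|_2$. The definition of $D$ now gives

$$\mathcal E_\theta(b)\le2D+2\lambda'\sqrt q\|h\|_2.$$

Insert this in (4) with $s=n^{-1/2}+8\lambda'\sqrt q$ to obtain $\|h\|_2\le\{6W_\theta(s)+8D\}/s$. By Lemmas 2 and 3, the right side has mean at most $Cds/\tau$. The case $\lambda'=0$ is the oracle bound. The case $\lambda'=\lambda$ and Lemma 1 give the second bound, because $2/p\le Cq^{3/2}\lambda/\tau$. ∎

**Proof of Theorem 5.** *Step 1: the derivative of $b^*$ has rank one.* Consider the hyperplanes $\{b:b^Tu=\pm1\}$, with $u$ in the support of $U$. The support spans $\mathbb R^d$ by (C3), and $L_\theta$ is affine on each cell of this arrangement. So its minimum is attained in the finite set $\mathcal V$ of vertices, which does not depend on $\theta$.

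For distinct $b,b'\in\mathcal V$, the $C^1$ function $\theta\mapsto L_\theta(b)-L_\theta(b')$ has nonzero gradient on the closure of $\Theta$, by (5). Its zero set is therefore null, and its negative set has finite perimeter in $\Theta$. Finite intersections preserve finite perimeter. Hence $b^*$ is almost everywhere constant on each member of a finite partition of $\Theta$ into sets of finite perimeter.

The distributional derivative of such a function is the jump times the transposed unit normal, integrated against surface measure on the interfaces (Ambrosio et al., 2000, Section 4.4). Thus

$$Db^*=a\nu^T\mu, \tag{7}$$

where $\mu$ is a finite measure on $\Theta$ and $a,\nu$ are fields of unit vectors.

*Step 2: $\mu(\Theta)\ge cd|\Theta|$.* Let $A(\theta)=E_\theta(YU)$. This function is odd, and $2\kappa I\preceq DA\preceq2M^2I$ on $\Theta$. Since $1-x\le(1-x)_+\le1-x+x^2/4$, for $t>0$ we have

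$$b^{*T}A(\theta)\ge1-L_\theta(b^*)\ge1-L_\theta(t\theta)\ge(2\kappa t-Mt^2/4)\|\theta\|_2^2.$$

Take $t=4\kappa/M$. As $\mathbb E\|\theta\|_2^2\ge\tau^2/2$,

$$\mathbb E(b^{*T}A)\ge c\tau^2. \tag{8}$$

Let $\rho(r)=P(\|g\|_2\le r)^{1/d}$ and $\Psi(x)=\tau\rho(\|x\|_2)x/\|x\|_2$, so that $\Psi(g)$ is uniform on $\Theta$. The Gaussian density decreases radially, so $\rho(r)/r$ decreases. Its limit at zero is $\{2^{d/2}\Gamma(d/2+1)\}^{-1/d}\le\sqrt{e/d}$. Hence $0\le\rho'(r)\le\rho(r)/r\le\sqrt{e/d}$, and $\|D\Psi\|_{\rm op}\le\tau\sqrt{e/d}$.

For Lipschitz functions $f_1,f_2$, the Gaussian covariance identity (Bobkov et al., 2001) states that

$$\operatorname{Cov}\{f_1(g),f_2(g)\}=\int_0^1E\,\nabla f_1(g)^T\nabla f_2(tg+\sqrt{1-t^2}\,g')\,dt,$$

where $g'$ is an independent copy of $g$. Apply it to the coordinates of $f\circ\Psi$ and $A\circ\Psi$, for a smooth Lipschitz $f:\Theta\to\mathbb R^d$, and sum. Since $\mathbb EA=0$,

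$$\mathbb E(f^TA)\le\frac{2eM^2\tau^2}{d}\,\mathbb E\|Df\|_*, \tag{9}$$

where $\|\cdot\|_*$ is the nuclear norm.

Let $f(\theta)$ be a mollification of $b^*$ at radius $\epsilon\tau/2$, evaluated at $(1-\epsilon)\theta$. Since $\|a\nu^T\|_*=1$, (7) gives $\int_\Theta\|Df\|_*\le(1-\epsilon)^{1-d}\mu(\Theta)$. As $\epsilon\to0$, $f\to b^*$ in $L^1$. Now (8) and (9) prove the claim.

*Step 3: from jumps to risk.* Let $z$ be a smooth vector field with compact support in $\Theta$ and $\|z\|_2\le1$. Put $s=1/(2M\sqrt n)$ and $S(\theta)=\theta+sz(\theta)$. For large $n$, $S$ is a diffeomorphism of $\Theta$, and its Jacobian tends uniformly to one. Integrating Lemma 8(b), and using $\|b^*\|_2\le R$, gives

$$\{2+o(1)\}|\Theta|\,\mathcal R(\check\beta)\ge\frac1{4R}\int_\Theta\|b^*\circ S-b^*\|_2,$$

uniformly over estimators.

By a change of variables against a smooth test function, $(b^*\circ S-b^*)/s$ converges in the sense of distributions to $(Db^*)z=a(\nu^Tz)\mu$. Total variation is lower semicontinuous under this convergence. Hence

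$$\liminf_n\sqrt n\inf_{\check\beta}\mathcal R(\check\beta)\ge\frac1{16MR|\Theta|}\int|\nu^Tz|\,d\mu.$$

The supremum of the last integral over $z$ is $\mu(\Theta)$. Step 2 completes the proof. ∎

**Proof of Theorem 7.** (i) Suppose that both events of Lemma 1 occur and that $\|\widehat\beta(\lambda)-\beta^*\|_2<m_0/2$. If $\min_{j\in T}|\beta_j^*|\ge m_0$, the weights in the first step are zero on $T$ and $\lambda$ outside $T_+$. So $\beta^{(1)}$ is an oracle estimator. The excluded events have probability at most $4/p+2\mathcal R\{\widehat\beta(\lambda)\}/m_0$, and Theorem 4 applies.

(ii) On the event in Theorem 6(ii), all weights equal $\lambda$. Every step therefore solves (1) again and returns its unique solution. ∎

## Appendix B: The Example of Theorem 6

**The link.** Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define the convex, positively homogeneous function

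$$k(y)=(-y)_+-y=|y|/2-3y/2,$$

so that $Ek(Z)=\varphi(0)$. We choose $F(t)=\delta_0+(1-\delta_0)\Phi(m+\rho t)$ such that

$$EF'(Z)k(Z)=0,\qquad EF(Z)k(Z)=0,\qquad F(0)>1/2. \tag{10}$$

To do so, note that $Ek(Z+x)=E(-Z-x)_+-x$ has a root $x_0\in(0,1/2)$. For $\rho\ge1$, set $m=-x_0\sqrt{1+\rho^2}/\rho\in(-1,0)$. Completing the square shows that $E\varphi(m+\rho Z)k(Z)$ is a multiple of $Ek(Z+x_0)$, which gives the first equation.

Next, $a_\rho=-E\Phi(m+\rho Z)k(Z)\to\varphi(0)$ as $\rho\to\infty$. The choice $\delta_0=a_\rho/\{a_\rho+\varphi(0)\}$ gives the second equation. Fix $\rho$ so large that $\delta_0\ge0.45$. Then $F(0)\ge0.45+0.55\,\Phi(-1)>1/2$.

Let $\bar w(\theta_0,r)=EF(\theta_0+rZ)k(Z)$ and $c_1=-EF'(Z)Zk(Z)>0$. By (10),

$$\bar w(\theta_0,r)=-c_1(r-1)+O\{\theta_0^2+(r-1)^2\}. \tag{11}$$

**The features.** Let $X_T=\xi\varepsilon$. Here $\varepsilon$ is uniform on $\{-1,1\}^q$, and $\xi$ is an independent Bernoulli variable whose mean $\pi_0$ is a small constant fixed below. The other features are independent random signs.

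Conditions (C1) and (C4) are immediate. Condition (C2) follows from the standard bound on the operator norm of a random sign matrix, since $q\le n$. Khintchine's inequality gives $E|t+\xi u^T\varepsilon|\ge(1-\pi_0)|t|+\pi_0\|u\|_2/\sqrt2$, which is (C3).

We need a normal approximation with error of order $1/q$. Such accuracy for typical weighted sums was studied by Klartag and Sodin (2012). The Fourier and Hölder argument below follows Haagerup (1981).

**Lemma 9** *Let $g\sim N(0,I_q)$. If $|\theta_0|\le1$, $\|a\|_2\le2$ and $\|u\|_2=1$, then*

$$|EF(\theta_0+a^T\varepsilon)k(u^T\varepsilon)-EF(\theta_0+a^Tg)k(u^Tg)|\le C(\|a\|_4^4+\|u\|_4^4).$$

**Proof.** From $|y|=(2/\pi)\int_0^\infty(1-\cos ty)t^{-2}dt$, we obtain

$$k(y)=k_0(y)-\pi^{-1}\int_1^\infty t^{-2}\cos(ty)\,dt,$$

where $k_0$ has bounded derivatives of orders one to four. The fourth derivatives of $F(\theta_0+x)k_0(y)$ are bounded by $C(1+|y|)$. Since $\varepsilon_j$ and $g_j$ have three matching moments, replacing them one at a time gives the required bound for $k_0$.

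For the remaining term, put

$$\chi(v)=\prod_j\cos v_j,\qquad J(b)=\int_{|t|\ge1}\big|\chi(b+tu)-e^{-\|b+tu\|_2^2/2}\big|\,t^{-2}dt.$$

We use $\Phi(x)=1/2+\pi^{-1}\int_0^\infty s^{-1}\sin(sx)e^{-s^2/2}ds$, together with

$$E\sin(x+b^T\varepsilon)\cos(tu^T\varepsilon)=\tfrac12\sin(x)\{\chi(b+tu)+\chi(b-tu)\}$$

and its Gaussian analogue. They bound the remaining difference by $CJ(0)+C\int_0^\infty J(s\rho a)e^{-s^2/2}ds$. Let $\ell=\|u\|_4^4$ and $\epsilon=1/(16\rho^2)$. Since $\epsilon\|s\rho a\|_2^2\le s^2/4$, it suffices to prove

$$J(b)\le Ce^{\epsilon\|b\|_2^2}(\|b\|_4^4+\ell). \tag{12}$$

As $J\le4$, we may assume $\|b\|_4\le1$. For every $v$,

$$|\chi(v)-e^{-\|v\|_2^2/2}|\le2\|v\|_4^4\exp(-\|v\|_2^2/2+\|v\|_4^4/6). \tag{13}$$

When $\|v\|_4\le1$, this follows from $-x^4\le\log\cos x+x^2/2\le0$ on $[-1,1]$. Otherwise it follows from $|\cos x|\le e^{-(\sin^2x)/2}\le e^{-x^2/2+x^4/6}$.

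For $v=b+tu$, we have $\|v\|_4^4\le8\|b\|_4^4+8\ell t^4$ and $\|v\|_2^2/2\ge\epsilon t^2/2-\epsilon\|b\|_2^2$. Let $t_0=\sqrt{\epsilon/(8\ell)}$. For $|t|\le t_0$, the right side of (13) is at most

$$C(\|b\|_4^4+\ell t^4)\exp(\epsilon\|b\|_2^2-\epsilon t^2/3).$$

So this range of $t$ satisfies (12).

Let $\mathcal S=\{j:0<u_j^2\le2\ell\}$ and $\sigma^2=\sum_{j\in\mathcal S}u_j^2$. Then $\sigma^2\ge1/2$, and $|u_j|t_0\le\pi$ for $j\in\mathcal S$. On any interval of length $t_0$, Hölder's inequality with exponents $p_j=\sigma^2/u_j^2$ gives

$$\int|\chi(b+tu)|\,dt\le\prod_{j\in\mathcal S}\Big(\frac1{|u_j|}\int_{-\pi/2}^{\pi/2}\cos^{p_j}x\,dx\Big)^{1/p_j}\le\frac{\sqrt{2\pi}}\sigma.$$

The Gaussian term has integral at most $\sqrt{2\pi}$ over the whole line. Summing over consecutive intervals, the range $|t|>t_0$ contributes at most $C/t_0^2\le C\ell$ to $J(b)$. This proves (12). ∎

**The boundary of the degenerate region.** Write $\theta=(\theta_0,r\omega)$ with $\|\omega\|_2=1$. Call $(\theta_0,\omega)$ *regular* if $|\theta_0|\le d^{-1/2}$ and $\|\omega\|_4^4\le6/q$. For a constant $K$ chosen in Lemma 10, set

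$$\mathcal I=[1-2K/d,\,1+2K/d],\qquad\tau=1+(2K+1)/d.$$

We take $q_0$ large after all other constants are fixed. From now on, $(\theta_0,\omega)$ is regular and $r\in\mathcal I$. Such points lie in $\Theta$.

Under the uniform law on $\Theta$, $\omega$ is independent of $(\theta_0,r)$. Since $E\|\omega\|_4^4=3/(q+2)$, the condition on $\omega$ has probability at least $1/2$. If $v_j$ is the volume of the unit ball of $\mathbb R^j$, the density of $(\theta_0,r)$ is $qv_qr^{q-1}/(v_d\tau^d)$. This is at least $cd^{3/2}$ on the range considered. Hence, for $f\ge0$,

$$\mathbb Ef(\theta)\ge cd\inf_{(\theta_0,\omega)\text{ regular}}\int_{\mathcal I}f(\theta_0,r\omega)\,dr. \tag{14}$$

Define

$$\gamma(u)=EF(\theta_0+r\omega^T\varepsilon)k(u^T\varepsilon),\qquad w(\theta)=\min_{\|u\|_2=1}\gamma(u).$$

The function $\gamma$ is convex and positively homogeneous, and $w$ is $C$-Lipschitz in $r$. Suppressing the argument of $F$, Taylor's formula gives $E(F\varepsilon_j)=\theta_jEF'+O(\theta_j^2)$. Thus $\|E(F\varepsilon)-r\omega EF'\|_2\le Cq^{-1/2}$. Together with $F\ge\delta_0$ and Khintchine's inequality, this yields, for unit $u$,

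$$\gamma(u)=\tfrac12E(F|u^T\varepsilon|)-\tfrac32u^TE(F\varepsilon)\ge c-C(u^T\omega)_+. \tag{15}$$

**Lemma 10** *For a sufficiently large constant $K$, we have $w(\theta)>0$ if $r\le1-K/d$, and $w(\theta)\le-1/d$ if $r\ge1+K/d$.*

**Proof.** In this proof the constants do not depend on $K$, provided $d\ge4K^2$. By (11) and Lemma 9, both $\bar w$ and $\gamma(\omega)$ equal $-c_1(r-1)+O(1/d)$. Since $w\le\gamma(\omega)$, the second claim follows.

Now let $r\le1-K/d$, so that $\bar w\ge(c_1K-C)/d>0$. Let $u$ be a unit vector with $\Delta=\|u-\omega\|_2\le1$, and put $x=u^T\omega=1-\Delta^2/2$ and $Z=\omega^Tg$. By Jensen's inequality, $E\{k(u^Tg)\mid Z\}-xk(Z)$ is nonnegative. Its mean is $(1-x)\varphi(0)$. Therefore

$$EF(\theta_0+rZ)k(u^Tg)\ge\bar w/2+\delta_0\varphi(0)\Delta^2/2.$$

Since $\|u\|_4^4\le48/q+8\Delta^4$, Lemma 9 shows that $\gamma(u)$ differs from the left side by at most $C/d+C\Delta^4$. For large $K$ and a small constant $\Delta_0$, it follows that $\gamma(u)>c\Delta^2$ whenever $\Delta\le\Delta_0$.

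Suppose next that $\|u-\omega\|_2>\Delta_0$ and $u^T\omega>0$. The point of the arc from $\omega$ to $u$ at distance $\Delta_0$ from $\omega$ has the form $\alpha_1\omega+\alpha_2u$, with $\alpha_1,\alpha_2\in(0,1]$. By sublinearity,

$$\alpha_2\gamma(u)\ge c\Delta_0^2-\gamma(\omega)\ge c\Delta_0^2-CK/d>0.$$

Finally, (15) covers the case $u^T\omega\le0$. ∎

**The population coefficients.** Let $e_0=(1,0,\dots,0)^T$ and $v=(t,u)\in\mathbb R\times\mathbb R^q$. The directional derivative of $L_\theta$ at $e_0$ is

$$\Gamma(v)=E_\theta\{I(Y=1)(-v^TU)_++I(Y=-1)v^TU\},$$

and a direct calculation gives

$$0\le L_\theta(e_0+v)-L_\theta(e_0)-\Gamma(v)\le E(-2-v^TU)_+. \tag{16}$$

The event $\xi=0$ contributes at least $(1-\pi_0)\min\{1-F(\theta_0),2F(\theta_0)-1\}|t|$ to $\Gamma(v)$. The contribution of $\xi=1$ is $\pi_0$-Lipschitz in $t$ and equals $\pi_0\gamma(u)$ at $t=0$. Since $1/2<F(0)<1$, we can fix $\pi_0$ so small that

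$$\Gamma(t,u)\ge c|t|+\pi_0\gamma(u),\qquad\Gamma(0,u)=\pi_0\gamma(u). \tag{17}$$

We claim that, for $0<\delta\le1/3$,

$$w>0\ \Rightarrow\ b^*=e_0,\qquad\quad w\le-\delta\ \Rightarrow\ \|b_-^*\|_2\ge\frac1{2\sqrt{\log(1/\delta)}}. \tag{18}$$

The first implication follows from (16) and (17). For the second, let $u$ attain the minimum defining $w$, and let $s=\{\log(1/\delta)\}^{-1/2}\le1$. Hoeffding's inequality gives

$$E(-2-su^T\varepsilon)_+\le s\int_{2/s}^\infty e^{-x^2/2}dx\le s\delta^2/2.$$

So $L_\theta\{e_0+(0,su)\}-L_\theta(e_0)\le\pi_0sw/2$. On the other hand, $L_\theta(b^*)-L_\theta(e_0)\ge\pi_0w\|b_-^*\|_2$. As $w<0$, we get $\|b_-^*\|_2\ge s/2$.

**Proof of Theorem 6.** (i) Let $N=\max\{3,\lceil6KM\sqrt n/d\rceil\}$ and $s=3K/(Nd)$. Then

$$c\min\{1/d,n^{-1/2}\}\le s\le\min\{K/d,1/(2M\sqrt n)\}.$$

Take $r\in[1-2K/d,\,1-2K/d+s]$, and consider the points $\theta^i=(\theta_0,(r+is)\omega)$ for $i=0,\dots,N$. Their radii lie in $\mathcal I$. By Lemma 10 and (18), $b_-^*(\theta^0)=0$ and $\|b_-^*(\theta^N)\|_2\ge1/(2\sqrt{\log d})$. Summing Lemma 8(b) over consecutive pairs and using the triangle inequality gives

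$$\sum_{i=0}^N\mathcal R_{\theta^i}\ge\frac1{8\sqrt{\log d}}.$$

Integration over $r$ yields $\int_{\mathcal I}\mathcal R_{(\theta_0,r\omega)}dr\ge s/(8\sqrt{\log d})$. Now apply (14).

(ii) For a unit vector $u$, Hölder's inequality gives

$$|u^T\omega|\le\|u\|_{4/3}\|\omega\|_4\le\|u\|_1^{1/2}(6/q)^{1/4}.$$

By (15), there is a constant $c_2>0$ such that $\gamma(u)\ge c$ whenever $\|u\|_1\le c_2\sqrt q$. Set

$$\delta=\min\{1/(2d),\,c_2\lambda\sqrt q/4\},$$

which is at least $1/n$. Let $\Theta_1$ consist of the points with $(\theta_0,\omega)$ regular, $r\in\mathcal I$ and $-2\delta\le w(\theta)\le-\delta$.

Along $\mathcal I$, the Lipschitz function $w$ passes from a positive value to a value at most $-1/d$. It therefore lies in $[-2\delta,-\delta]$ on a set of length at least $c\delta$. By (14),

$$\mathbb P(\theta\in\Theta_1)\ge cd\delta\ge c\min\{1,q^{3/2}\lambda\}. \tag{19}$$

Fix $\theta\in\Theta_1$. By (18), $\|\beta_-^*\|_2\ge1/(2\sqrt{\log n})$. If $u$ is a unit vector with $\|u\|_1>c_2\sqrt q$, then $\pi_0\gamma(u)+\lambda\|u\|_1\ge c_2\lambda\sqrt q/2$. Combining the two cases for $\|u\|_1$ with (17), we obtain

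$$\Gamma(v)+\lambda\|v_-\|_1\ge c\min\{1,\lambda\sqrt q\}\|v\|_2\quad\text{for all }v.$$

Let $\Gamma_n$ be the sample version of $\Gamma$, which is the directional derivative of $L_n$ at $e_0$. Its summands are 1-Lipschitz functions of $v^TU_i$, and $\|U_i\|_2^2\le d$. Symmetrization and contraction give

$$E_\theta\sup_{\|v\|_2\le1}\{\Gamma(v)-\Gamma_n(v)\}\le2\sqrt{d/n}.$$

By Markov's inequality and (3), $\Gamma_n(v)+\lambda\|v_-\|_1>0$ for all $v\ne0$, except with probability at most $C\{\sqrt{d/n}+(\log p)^{-1/2}\}\le1/4$. In that case convexity makes $e_0$ the unique minimizer of $L_n(b)+\lambda\|b_-\|_1$. By Lemma 1, its extension by zeros is the unique solution of (1) with $P_\theta$-probability at least $3/4-2/p\ge1/2$. Together with (19), this proves (ii). ∎
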